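# The Number of Linear Programs Needed to Approximate Generalized Linear Multiplicative Programs with Many Factors and a Bounded Initial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation schemes for generalized linear multiplicative programs (GLMPs) with positive exponents are exponential in the number $p$ of factors. The scheme of Zhang, Gao, Liu, and Huang first minimizes each factor separately, which gives a lower bound and a feasible value. We call the ratio of the latter to the former the initial gap, and ask whether it can replace $p$ as the parameter that governs the complexity. It can. Fix rational values for the accuracy, an upper bound on the gap, and a positive lower bound on the exponents. We give an explicit integer $K$, independent of $p$, and an algorithm that solves $p+O(p^K)$ linear programs. When $K\ge1$, every algorithm that accesses the feasible set only through convex subproblems needs $\Omega(p^K)$ of them, even if it is adaptive and randomized. In the same model, we find the asymptotics of the logarithm of the number of subproblems when the logarithm of the gap tends to infinity and is $o(\sqrt p)$. For explicit instances of sparse encoding length $N$, a running time $O(N^\theta)$ with $1\le\theta<K$ would give an exponential improvement on exhaustive search for Boolean formula satisfiability.

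## 1. Introduction

The subject of this paper is the problem

$$
(\mathrm{GLMP}):\quad \min\ f(x)=\prod_{i=1}^p f_i(x)^{\alpha_i}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\}. \tag{1}
$$

Here $p\ge2$, the polytope $X$ is nonempty, each $f_i(x)=c_i^Tx+d_i$ is positive on $X$, and $\alpha_i>0$. Let $x^*$ denote a global minimizer. A point $\hat x\in X$ is an *$\varepsilon$-approximation solution* if $f(\hat x)\le(1+\varepsilon)f(x^*)$.

The problem is NP-hard already for $p=2$ [1]. Fully polynomial approximation schemes for two factors were given by Kern and Woeginger [2] and by Depetrini and Locatelli [3]. Schemes covering any fixed number of factors are due to Locatelli [4], Goyal and Ravi [5], Mittal and Schulz [6], Shen and Wang [7], and Zhang et al. [8]. They search a grid in a space of dimension about $p$, so their bounds are exponential in $p$.

To construct their search region, Zhang et al. [8, Theorem 1] compute

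$$
l_i=\min_{x\in X}f_i(x)=f_i(\tilde x^i),\qquad \tilde U=f(\tilde x)=\min_{1\le i\le p}f(\tilde x^i), \tag{2}
$$

where $\tilde x$ is the best of the points $\tilde x^i$. Their rectangle $\prod_i[l_i,u_i]$ has the property that $(u_i/l_i)^{\alpha_i}$ is the same for every $i$. The common value is

$$
\tilde U\Big/\prod_{i=1}^p l_i^{\alpha_i}, \tag{3}
$$

which we call the *initial gap*. A small gap does not make their grid small. With unit exponents, gap 2, and $\varepsilon=0.05$, the grid has more than $(14p)^p$ vertices before acceleration. This suggests a question: *if the initial gap is bounded, how many linear programs are really needed as $p$ grows?*

In this paper we determine that number up to a constant factor. Fix positive rationals $a,\varepsilon$ and a rational $G>1+\varepsilon$. Consider instances with all $\alpha_i\ge a$ and initial gap at most $G$. Put

$$
\eta=\frac{\ln(1+\varepsilon)}a,\qquad g=\frac{\ln G}a,\qquad \gamma=g-\eta,\qquad \varphi(u)=e^u-1-u, \tag{4}
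$$

$$
\mu=\max_{m=1,2,\dots}\Big(m-\frac{\eta}{\varphi(\gamma/m)}\Big),\qquad K=\max\{0,\lceil\mu\rceil\}. \tag{5}
$$

We show that $p+O(p^K)$ linear programs suffice. For $K\ge1$, we show without any complexity assumption that every method accessing $X$ only through convex subproblems needs $\Omega(p^K)$ of them. In the example above, the answer is $\Theta(p^2)$. We also treat gaps that grow with $p$. For algorithms that may read $A$ and $b$, a reduction from formula satisfiability produces the same integer $K$. As far as we know, neither a scheme polynomial in $p$ under these hypotheses nor the lower bounds have appeared before.

Several of the tools are known. Replacing a product by weighted sums is classical [9], and the use of a second-order linearization error goes back at least to Vavasis [10]. The closest algorithmic idea is Barman's enumeration of sparse vectors for bilinear programs [11], which rests on Maurey's lemma. To obtain an exact exponent we use best $k$-term approximation instead [12, Section 2.1]. Hiding a vertex outside a fixed convex body is a standard way to prove oracle lower bounds; see [13]. Our reduction combines the splitting of variables into blocks [14], Reed–Solomon codes, and a polyhedral operator of Fiorini, Huynh, and Weltge [15]. Codes were used earlier to create gaps in parameterized problems [16], and formula satisfiability was used as a source of hardness in [17].

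Section 2 studies the linearization error and the integer $K$. Section 3 gives the algorithm and its complexity. Section 4 proves the lower bounds. Section 5 lists some values of $K$, and Section 6 concludes.

## 2. Linearization Technique and Its Error

### 2.1. The Problem Class

**Definition 1.** The class $\mathcal C(a,G)$ consists of the instances of GLMP, together with minimizers $\tilde x^i$ as in (2), for which all $\alpha_i\ge a$ and the gap (3) is at most $G$.

If $G\le1+\varepsilon$, then $\tilde x$ is already an $\varepsilon$-approximation solution. We therefore assume $\gamma>0$.

Dividing all exponents by $a$ replaces $f$ by $f^{1/a}$. **All proofs use this normalization.** Thus

$$
\alpha_i\ge1,\qquad \ln f(\tilde x)\le g+\sum_i\alpha_i\ln l_i, \tag{6}
$$

and the goal is a point $\hat x\in X$ with $\ln f(\hat x)\le\ln f(x^*)+\eta$.

The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. For $u\ge0$ it is increasing and satisfies

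$$
\varphi(-u)\le\varphi(u),\qquad \tfrac12u^2\le\varphi(u)\le\tfrac12u^2e^u .
$$

Moreover, $\varphi(u)\le u^2$ for $0\le u\le1$.

### 2.2. Linearization

For $t\in\mathbb R^p$, let $v_i=l_ie^{t_i/\alpha_i}$, and let $x_t$ be an optimal solution of

$$
(\mathrm{LP}_t):\quad\min\ \sum_{i=1}^p\frac{\alpha_if_i(x)}{v_i}\quad\text{s.t.}\quad x\in X. \tag{7}
$$

This is the subproblem of [8] with its constraints $f_i(x)\le v_i$ deleted. The deletion allows us to leave almost every $v_i$ equal to $l_i$ without losing feasibility. Write

$$
z_i=\alpha_i\ln\frac{f_i(x^*)}{l_i}\ge0 .
$$

**Lemma 1.** *For every $t\in\mathbb R^p$,*

$$
\ln f(x_t)\le\ln f(x^*)+\sum_{i=1}^p\varphi(z_i-t_i).
$$

*Proof.* Put $w_i=(z_i-t_i)/\alpha_i$, so that $f_i(x^*)/v_i=e^{w_i}$. The inequality $\ln y\le y-1$ and the optimality of $x_t$ give

$$
\ln f(x_t)-\sum_i\alpha_i\ln v_i\le\sum_i\alpha_i\Big(\frac{f_i(x_t)}{v_i}-1\Big)\le\sum_i\alpha_i(e^{w_i}-1).
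$$

Subtract the identity $\ln f(x^*)-\sum_i\alpha_i\ln v_i=\sum_i\alpha_iw_i$. This gives $\ln f(x_t)-\ln f(x^*)\le\sum_i\alpha_i\varphi(w_i)$. Finally, $\alpha_i\varphi(w_i)\le\varphi(\alpha_iw_i)$, because $\varphi$ is convex, $\varphi(0)=0$, and $\alpha_i\ge1$. □

The algorithm will guess the $k$ largest coordinates of $z$. The remaining error is controlled by

$$
E_k=\max_{m=k+1,k+2,\dots}(m-k)\,\varphi(\gamma/m),\qquad k=0,1,\dots \tag{8}
$$

The maximum exists because the terms are positive and tend to zero.

**Lemma 2.** *If $z_1\ge\dots\ge z_p\ge0$ and $\sum_iz_i\le\gamma$, then $\sum_{i>k}\varphi(z_i)\le E_k$.*

*Proof.* Let $z^{(m)}$ have its first $m$ coordinates equal to $\gamma/m$ and the others zero. With $z_{p+1}=0$,

$$
z=\sum_{m=1}^p\frac{m(z_m-z_{m+1})}{\gamma}\,z^{(m)} .
$$

The coefficients are nonnegative and sum to at most 1. The convex function $\sum_{i>k}\varphi(z_i)$ vanishes at the origin and is at most $E_k$ at each $z^{(m)}$. □

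### 2.3. The Critical Exponent

Let

$$
\kappa=\frac{\gamma^2}{8\eta}=\frac{\ln^2\big(G/(1+\varepsilon)\big)}{8a\ln(1+\varepsilon)} .
$$

For $m>k\ge1$ we have $(m-k)/m^2\le1/(4k)$. Since also $ke^{-\gamma/k}>k-\gamma$,

$$
E_k\le\frac{\gamma^2}{8k}e^{\gamma/k}<\frac{\eta\kappa}{k-\gamma}\qquad(k>\gamma). \tag{9}
$$

**Lemma 3.** *Let $a,G,\varepsilon$ be rational. Then $E_K<\eta$, and $E_{K-1}>\eta$ if $K\ge1$. Moreover,*

$$
\kappa-\tfrac14<K<\kappa+\gamma+1 .
$$

*Proof.* First, no $E_k$ equals $\eta$. Otherwise, for some $m>k$ and $s=\gamma/m$,

$$
(m-k)(e^s-1)=\eta+(m-k)s .
$$

The numbers $e^s$ and $e^\eta$ are algebraic. So the left side is a nonzero algebraic number, and the right side shows that its exponential is algebraic. This contradicts the Hermite–Lindemann theorem, which states that the exponential of a nonzero algebraic number is transcendental.

By (5) and (8), an integer $k\ge0$ satisfies $E_k<\eta$ exactly when $k>\mu$, and $k=\mu$ would give $E_k=\eta$. Hence $K$ is the least $k\ge0$ with $E_k<\eta$, which proves the first two claims.

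By (9), $K\le\lceil\kappa+\gamma\rceil$. If $K\ge1$, taking $m=2K$ gives $\eta>E_K\ge\gamma^2/(8K)$, so $K>\kappa$. If $K=0$, then $\eta>\varphi(\gamma)\ge\gamma^2/2$, so $\kappa<1/4$. □

## 3. The Algorithm and Its Computational Complexity

### 3.1. Approximation Algorithm

**Algorithm 1.**

1. **Step 0 (initialization).** Compute the quantities (2). Choose an integer $k\ge0$ and a step $\tau>0$ such that $\sigma=\eta-E_k-k\varphi(\tau)>0$. Let $T$ be the set of vectors $t\in\{0,\tau,2\tau,\dots\}^p$ that have at most $k$ nonzero coordinates and satisfy $\sum_it_i\le\gamma$.
2. **Step 1.** Solve $(\mathrm{LP}_t)$ for every $t\in T$.
3. **Step 2.** Return a point of least objective value among $\tilde x$ and the points $x_t$.

**Theorem 1.** *On $\mathcal C(a,G)$, Algorithm 1 returns an $\varepsilon$-approximation solution.*

*Proof.* We have $\ln f(x^*)=\sum_iz_i+\sum_i\alpha_i\ln l_i$. If $\sum_iz_i\ge\gamma$, then (6) gives $\ln f(\tilde x)\le\ln f(x^*)+\eta$.

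Otherwise, round the $\min\{k,p\}$ largest coordinates of $z$ down to multiples of $\tau$, and replace the rest by zero. The resulting vector $t$ lies in $T$. By Lemmas 1 and 2,

$$
\ln f(x_t)-\ln f(x^*)\le k\varphi(\tau)+E_k=\eta-\sigma .\qquad\square
$$

**Remark 1.** For rational data, exact real arithmetic is unnecessary. When $t_i>0$, replace $v_i$ by a rational number in $[l_ie^{t_i/\alpha_i},\,l_ie^{(t_i+\tau)/\alpha_i}]$. Each rounded coordinate still contributes at most $\varphi(\tau)$.

To allow approximate comparisons in Step 2, replace $\gamma$ in the definitions of $T$ and $E_k$ by a slightly larger rational $\gamma'$ for which the slack $\sigma'$ remains positive. This is possible because $E_k$ is continuous in $\gamma$. The proof then gives a candidate with error at most $\eta-\min\{\sigma',\gamma'-\gamma\}$. It suffices to evaluate each $\ln f$ to within half of this minimum. For fixed $a,G,\varepsilon$, the work per subproblem is therefore polynomial in the input length.

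### 3.2. Computational Complexity

**Theorem 2.** *After the $p$ linear programs of Step 0, the parameters of Algorithm 1 can be chosen so that the following hold.*

1. *For all $a,G,\varepsilon$, we have $|T|\le\binom{p+4k}{4k}$ with $k=\lceil2\kappa+\gamma\rceil$.*
2. *For fixed rational $a,G,\varepsilon$, we have $|T|=O(p^K)$.*
3. *For fixed $a,\varepsilon$ and $G=G(p)\to\infty$ with $\ln G=o(\sqrt p)$, we have $\ln(p+|T|)\le(1+o(1))\,\kappa\ln(p/\kappa)$.*

*Proof.* Counting nonnegative integer vectors with bounded sum gives

$$
|T|\le\binom{p+\lfloor\gamma/\tau\rfloor}{p},\qquad\text{and, for }k\le p,\qquad |T|\le\binom pk\binom{k+\lfloor\gamma/\tau\rfloor}{k}. \tag{10}
$$

For part 1, take $\tau=\min\{1,\sqrt{\eta/(4k)}\}$. Then $E_k<\eta/2$ by (9), and $k\varphi(\tau)\le\eta/4$. Also $\gamma/\tau=\max\{\gamma,2\sqrt{8\kappa k}\}\le4k$, so the first bound in (10) applies.

For part 2, take $k=K$. By Lemma 3, a sufficiently small constant $\tau$ gives $\sigma>0$. The second bound in (10) applies.

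For part 3, note that $\kappa\to\infty$, $\kappa=o(p)$, and $\gamma=o(\kappa)$. Fix $\beta\in(0,1)$ and take

$$
k=\lceil(1+\beta)\kappa+\gamma\rceil,\qquad\tau=\sqrt{\beta\eta/(4k)} .
$$

For large $p$ we have $\tau\le1$, and so $E_k+k\varphi(\tau)<\eta/(1+\beta)+\beta\eta/4<\eta$. Since $\gamma/\tau\le6k/\sqrt\beta$, (10) gives

$$
\ln|T|\le k\ln(ep/k)+O_\beta(k)=(1+\beta+o(1))\,\kappa\ln(p/\kappa).
$$

Finally, $\ln p=o(\kappa\ln(p/\kappa))$, and $\beta$ is arbitrary. □

**Remark 2.** The bound in part 1 is polynomial in $p$ for fixed $k$, and polynomial in $k$ for fixed $p$. For fixed $a,\varepsilon$ and $G\le p^{O(1)}$, it is $p^{O(\log^2p)}$. Convexity of $X$ was never used. Theorems 1 and 2 therefore hold for any compact set over which the linear objectives in (2) and (7) can be minimized, such as the spanning trees or perfect matchings of a graph.

## 4. Lower Bounds on the Computational Complexity

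### 4.1. A Concentration Lemma

The main lower bounds compare a point whose excess over $l$ lies in $m$ factors with points whose excess is spread thinly.

**Definition 2.** Let $1\le k\le m$ and $\ell\ge1$ be integers, let $\omega>0$ and $0<\delta\le1$, and put $s=\ln(1+\omega)$. The tuple $(k,m,\ell,\omega,\delta)$ is *admissible* if

$$
ms+\eta<g\le ms+(m-k+1-\delta)\varphi(s)-\frac{m\omega^2}{2\ell}. \tag{11}
$$

**Lemma 4.** *If $a,G,\varepsilon$ are rational and $K\ge1$, there is an admissible tuple with $k=K$ and $\omega$ rational.*

*Proof.* By Lemma 3, some $m\ge K$ satisfies $(m-K+1)\varphi(\gamma/m)>\eta$. Thus $ms+(m-K+1)\varphi(s)>g$ at $s=\gamma/m$. This remains true for a slightly smaller $s$ with $e^s$ rational, and then $ms+\eta<g$. Now take $\delta$ small and $\ell$ large. □

**Lemma 5.** *Fix an admissible tuple. Let $y$ be a vector with entries in $[0,1]$ such that $\sum_iy_i=m$ and $\sum_i\ln(1+\omega y_i)<g$. Then some index set $W$ with $|W|\le m\ell$ satisfies $\sum_{i\in W}y_i>k-1+\delta$.*

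*Proof.* Let $W=\{i\mid y_i>1/\ell\}$ and $H=\sum_{i\in W}y_i$. Clearly $|W|\le m\ell$. For $i\in W$, concavity gives $\ln(1+\omega y_i)\ge sy_i$. For $i\notin W$,

$$
\ln(1+\omega y_i)\ge\omega y_i-\frac{\omega^2y_i^2}{2}\ge\Big(\omega-\frac{\omega^2}{2\ell}\Big)y_i .
$$

Summing and using $\omega-s=\varphi(s)$, we obtain

$$
g>ms+(m-H)\varphi(s)-\frac{m\omega^2}{2\ell}.
$$

Comparison with (11) gives $H>k-1+\delta$. □

### 4.2. The Number of Convex Subproblems

In the *subproblem model*, an algorithm is given $f$ and the points $\tilde x^i$, but not $A$ or $b$. It may repeatedly choose a closed convex set $D\subseteq\mathbb R^n$ and a convex function $\psi:\mathbb R^n\to\mathbb R$. An oracle returns a minimizer of $\psi$ on $X\cap D$, or reports that this set is empty. The choices may be adaptive and randomized, and all other computation is free. The model contains Algorithm 1 and both algorithms of [8].

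Let $Q(p)$ be the least worst-case number of queries with which an $\varepsilon$-approximation solution can be found with probability at least $2/3$. Success is required for every instance of $\mathcal C(a,G)$ with $p$ factors and every valid oracle.

**Theorem 3.** *For every admissible tuple and every $p\ge\max\{m,2\}$,*

$$
Q(p)+1\ge\frac{2\delta}{3m}\Big(\frac{kp}{e\ell m^2}\Big)^k. \tag{12}
$$

*Proof.* Take $n=p$ and the normalized objective $f(x)=x_1\cdots x_p$. In the box $R=[1,e^g]^p$, the set

$$
Y=\{x\in R\mid\ln f(x)\ge g\}
$$

is compact and convex. It is disjoint from the compact set $\{x\in R\mid\ln f(x)\le ms+\eta\}$. Cover the latter by finitely many open halfspaces that miss $Y$, and remove these halfspaces from $R$. This leaves a polytope $X_0$ with $Y\subseteq X_0\subseteq R$ and $\ln f>ms+\eta$ on $X_0$.

For each $m$-element set $S\subseteq\{1,\dots,p\}$, let $x^S$ have coordinates $1+\omega$ on $S$ and $1$ elsewhere. Put

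$$
X_S=\operatorname{conv}(X_0\cup\{x^S\})\subseteq R .
$$

On $X_0$ and on every $X_S$ we have $l_i=1$. For $\tilde x^i$, take a fixed point of $Y$ with one coordinate $j\ne i$ equal to $e^g$ and all others equal to 1. All these instances then satisfy (6). Since $\ln f(x^S)=ms$, no point of $X_0$ is an approximation solution for $X_S$.

*Claim.* A convex set $Z$ disjoint from $X_0$ meets $X_S$ for at most a fraction

$$
q=\frac m\delta\Big(\frac{e\ell m^2}{kp}\Big)^k
$$

of the sets $S$.

To prove this, let $\mathcal S$ be the family of such sets, assumed nonempty. Choose $z^S\in Z\cap X_S$ for each $S\in\mathcal S$. The convex hull of these points lies in $Z$, so it is strictly separated from $X_0$. Thus some affine function $L$ is nonnegative on $X_0$ and negative at every $z^S$. Each $z^S$ lies on a segment from $x^S$ to $X_0$, so $L(x^S)<0$ for all $S\in\mathcal S$.

The mean $\bar x$ of these points $x^S$ therefore lies in $R\setminus X_0$, which gives $\ln f(\bar x)<g$. Write $\bar x_i=1+\omega y_i$, where $y_i$ is the fraction of members of $\mathcal S$ that contain $i$. By Lemma 5, there is a set $W$ with $|W|\le m\ell$ such that the mean of $|S\cap W|$ over $\mathcal S$ exceeds $k-1+\delta$. Since $|S\cap W|\le m$, at least a fraction $\delta/m$ of $\mathcal S$ satisfies $|S\cap W|\ge k$. Among all $m$-element sets, the fraction with this property is at most

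$$
\binom{m\ell}{k}\Big(\frac mp\Big)^k\le\Big(\frac{e\ell m^2}{kp}\Big)^k .
$$

The claim follows.

Now fix an oracle for $X_0$, and let the oracle for $X_S$ give the same answer whenever that answer is valid. Fix the random choices of an algorithm that makes at most $Q(p)$ queries, and run it on $X_0$. To each query $(D,\psi)$ associate the convex set

$$
Z=\Big\{x\in D\ \Big|\ \psi(x)<\min_{X_0\cap D}\psi\Big\},
$$

where a minimum over the empty set is $+\infty$. This set misses $X_0$, and the answer remains valid for $X_S$ unless $Z$ meets $X_S$. To the output $\hat x$ associate the convex set $\{\hat x\}\setminus X_0$.

If $X_S$ meets none of these sets, the run on $X_S$ is identical. Its output is then infeasible or lies in $X_0$, so the algorithm fails. By the claim, it succeeds for at most a fraction $(Q(p)+1)q$ of the sets $S$. Averaging over the random choices gives $(Q(p)+1)q\ge2/3$, which is (12). □

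We can now answer the question of the introduction.

**Theorem 4.** *In the subproblem model, the following hold as $p\to\infty$.*

1. *For fixed rational $a,G,\varepsilon$ with $K\ge1$, we have $Q(p)=\Theta(p^K)$.*
2. *For fixed $a,\varepsilon$ and $G=G(p)\to\infty$ with $\ln G=o(\sqrt p)$, we have $\ln Q(p)=(1+o(1))\,\kappa\ln(p/\kappa)$.*
3. *For fixed $a,\varepsilon$ and $\ln G=\Omega(\sqrt p)$, we have $\ln Q(p)=\Omega(p)$.*

*The upper bounds in parts 1 and 2 are attained by Algorithm 1.*

*Proof.* The upper bounds are in Theorem 2. The lower bound in part 1 follows from Lemma 4 and (12).

For part 2, fix $\beta\in(0,1/4]$ and take

$$
k=\lfloor(1-2\beta)\kappa\rfloor,\quad m=\lceil2\kappa\rceil,\quad\ell=\lceil2/\beta\rceil,\quad\delta=1,\quad s=\frac{\gamma-\beta\eta/2}{m},
$$

with $\omega=e^s-1$. Then $g-ms=(1+\beta/2)\eta$. As $G\to\infty$, we have $s\to0$ and $ms^2\to4\eta$. Hence

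$$
(m-k)\varphi(s)-\frac{m\omega^2}{2\ell}\ \longrightarrow\ (1+2\beta)\eta-\frac{2\eta}{\ell}\ \ge\ (1+\beta)\eta .
$$

So the tuple is admissible for large $G$. Provided $m\le p$, inequality (12) gives

$$
Q(p)+1\ge\frac2{3m}\Big(\frac{C_\beta\,p}{\kappa}\Big)^k \tag{13}
$$

with a constant $C_\beta>0$. If $\kappa=o(p)$, the logarithm of the right side is $(1-2\beta+o(1))\kappa\ln(p/\kappa)$. Since $\beta$ is arbitrary, part 2 follows.

For part 3, take $\beta=1/4$. Decreasing $G$ only shrinks the class. We may therefore assume that $\kappa/p$ is a positive constant at most $\min\{C_\beta/2,1/3\}$. Then (13) is exponential in $p$. □

**Remark 3.** The lower bound $a$ on the exponents cannot be dropped. Fix rational $G>1+\varepsilon$ and let $a\to0$. The ratio $\eta/\gamma$ stays constant, so we can fix $s_0>0$ with $\varphi(s_0)/s_0\ge2\eta/\gamma$. Taking $m=\lfloor\gamma/s_0\rfloor$ in (5) gives $K\ge\gamma/(2s_0)-1\to\infty$. Thus, for unrestricted positive exponents and gap at most $G$, no polynomial in $p$ bounds the number of subproblems needed for a fixed ratio below $G$. The point $\tilde x$ already achieves the ratio $G$.

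### 4.3. Explicitly Given Instances

The polytopes in Theorem 3 may have very many facets. We now obtain the same integer $K$ from explicit instances. The results are stated as reductions. They do not assume the exponential time hypothesis or its strong form, on whose status see [18].

Let $N$ be the input length when only the nonzero entries are listed. A *formula* is a binary tree of AND and OR gates with literals at its leaves, and $|\Phi|$ denotes its number of leaves.

**Theorem 5.** *Fix rational $a,G,\varepsilon$ with $K\ge2$. From a formula $\Phi$ in $r$ variables one can construct, in time $2^{r/K}(r|\Phi|)^{O(1)}$, an instance of GLMP with the following properties.*

1. *It belongs to $\mathcal C(a,G)$ for every choice of the minimizers $\tilde x^i$.*
2. *Comparing the value of any $\varepsilon$-approximation solution with a fixed threshold decides whether $\Phi$ is satisfiable.*

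*Consequently, an $\varepsilon$-approximation algorithm for $\mathcal C(a,G)$ with running time $O(N^\theta)$, $\theta\ge1$, decides satisfiability of formulas of size $2^{o(r)}$ in time $2^{\theta r/K+o(r)}$.*

*Proof.* Fix the tuple $(K,m,\ell,\omega,\delta)$ of Lemma 4. Implied constants depend only on $a,G,\varepsilon$.

*Encoding.* Let $h=\max\{\lceil r/K\rceil,\lceil\log_2m\rceil\}$. Let $F$ be the field with $2^h$ elements, written as $h$-bit vectors, and choose distinct $\xi_1,\dots,\xi_m\in F$. After padding to $Kh$ variables, identify each assignment with the coefficient vector of a polynomial $\pi$ over $F$ of degree less than $K$.

Let $J\subseteq\{1,\dots,m\}$ have $K$ elements. Interpolation recovers $\pi$ from the values $u_j=\pi(\xi_j)$, $j\in J$, by an $\mathbb F_2$-linear bijection. So each variable of $\Phi$ is a parity of bits of these values. Such a parity and its negation have formulas of size $O(h^2)$. Substitution gives a formula $\Phi_J$ of size $O(h^2|\Phi|)$ in the bits of $(u_j)_{j\in J}$.

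If $\pi$ satisfies $\Phi$, then the word $(\pi(\xi_1),\dots,\pi(\xi_m))$ satisfies every $\Phi_J$. If $\Phi$ is unsatisfiable, so is every $\Phi_J$.

*Polytopes.* Let

$$
P_0=\Big\{y=(y_{j,u})_{1\le j\le m,\ u\in F}\ \Big|\ y\ge0,\ \sum_{u\in F}y_{j,u}=1\text{ for all }j\Big\}.
$$

Its vertices are the incidence vectors of the words in $F^m$. We call the coordinates with a common index $j$ a *block*.

For a polytope $P\subseteq P_0$ and a formula $\Psi$ in the bits of a word, define $\Psi(P)\subseteq P$ recursively, following [15]. A literal in a bit of $u_j$ gives the set of $y\in P$ with $y_{j,u}=0$ for every $u$ that falsifies the literal. An AND gate gives the intersection of its two sets. An OR gate gives the convex hull of their union. Induction on $\Psi$ gives two properties.

(a) If a word satisfies $\Psi$ and its incidence vector lies in $P$, then this vector lies in $\Psi(P)$.

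(b) If $\Psi$ involves only the blocks in $J$, and $(u_j)_{j\in J}$ falsifies $\Psi$, then

$$
\Psi(P)\subseteq\operatorname{conv}\bigcup_{j\in J}\{y\in P\mid y_{j,u_j}=0\}.
$$

For (b), the case of a literal is immediate. A false AND gate has a false input. A false OR gate has two false inputs, and the set on the right is convex.

Define $P_t=\bigcap_{|J|=K}\Phi_J(P_{t-1})$ for $t=1,\dots,m\ell$. If $\Phi$ is satisfiable, then $P_{m\ell}$ contains the incidence vector of a word, by (a). If $\Phi$ is unsatisfiable, we claim that

$$
\sum_{(j,u)\in W}y_{j,u}\le K-1\qquad\text{whenever }y\in P_t\text{ and }|W|\le t. \tag{14}
$$

This is clear if $W$ meets fewer than $K$ blocks, which covers $t=0$. Otherwise, choose pairs $(j,u_j)\in W$, $j\in J$, in $K$ distinct blocks. By (b) applied to $\Phi_J$, the point $y$ is a convex combination of points of $P_{t-1}$, each of which vanishes at one of these pairs. For each such point, delete that pair from $W$ and apply (14) for $t-1$. This proves (14) by induction.

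By (14) and Lemma 5, if $\Phi$ is unsatisfiable then

$$
\sum_{j,u}\ln(1+\omega y_{j,u})\ge g\qquad\text{for all }y\in P_{m\ell}. \tag{15}
$$

*Linear description.* We describe each polytope by homogeneous linear equations in nonnegative variables $(\lambda,y,w)$, with two requirements. The solutions with $\lambda=1$ project onto the polytope, and $\lambda=0$ forces all variables to vanish.

For $P_0$ use $\sum_uy_{j,u}=\lambda$. A literal adds equations $y_{j,u}=0$. For an intersection, let the two systems share $(\lambda,y)$. For a convex hull, take disjoint systems and add

$$
(\lambda,y)=(\lambda',y')+(\lambda'',y''),
$$

as in Balas's construction [19]. These operations preserve both requirements, also for empty polytopes.

Passing from $P_{t-1}$ to $P_t$ multiplies the number of nonzero coefficients by $O(h^2|\Phi|)$. There are $m\ell=O(1)$ rounds. So the system for $P_{m\ell}$ can be written down in time $2^{r/K}(r|\Phi|)^{O(1)}$.

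*The instance.* Let $X$ be the set of solutions of this system with $\lambda\le1$. It contains the origin. It is bounded, because every recession direction has $\lambda=0$. By (11), there are rationals $\zeta,M>0$ with

$$
ms+\ln(1+\zeta)+\eta<\ln(1+M)\le g .
$$

Take the normalized objective

$$
f=(1+\zeta\lambda)\,\big(1+M(1-\lambda)\big)\prod_{j,u}(1+\omega y_{j,u}). \tag{16}
$$

Every factor is at least 1 on $X$. The first factor has the origin as its only minimizer, and $f(0)=1+M$. Hence (6) holds for every choice of minimizers.

If $\Phi$ is satisfiable, an incidence vector gives a feasible point with $\lambda=1$ and $f=(1+\zeta)e^{ms}$. Every approximation solution then has $f<1+M$.

If $\Phi$ is unsatisfiable, (15) gives $f\ge1+M$ at all feasible points with $\lambda=1$. Every nonzero point of $X$ lies on a segment from the origin to such a point. Since $\ln f$ is concave, $f\ge1+M$ on all of $X$.

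The product (16) can be compared exactly with $1+M$ in time quasi-linear in the length of the instance and the solution. This proves the last assertion. □

A simpler construction shows that the dependence on the gap cannot be moved out of the exponent unless $\mathrm{FPT}=\mathrm W[1]$.

**Theorem 6.** *Suppose that a $\frac1{10}$-approximation solution can be found on $\mathcal C(1,G)$ in time $C(G)N^{O(1)}$, where $C$ is computable and the exponent does not depend on $G$. Then $\mathrm{FPT}=\mathrm W[1]$.*

*Proof.* Deciding whether a simple graph has a clique of size $k$ is $\mathrm W[1]$-complete [20]. For $1\le j\le k$ and each vertex $u$, introduce $y_{j,u}\ge0$, with $\sum_uy_{j,u}=\lambda\le1$. For each pair $j<j'$, introduce a nonnegative matrix supported on ordered pairs of adjacent vertices, with row sums $y_{j,\cdot}$ and column sums $y_{j',\cdot}$. Use the objective (16) with $\omega=1$, $\zeta=1/100$, and $1+M=G=\frac98\,2^k$. As before, the gap is at most $G$.

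A clique gives the value $1.01\cdot2^k$. Every $\frac1{10}$-approximation solution then has value at most $1.111\cdot2^k<G$.

Suppose that there is no clique, and let $\lambda=1$. If every block had an entry $y_{j,u_j}>1/2$, the row and column sums would force the vertices $u_j$ to be pairwise adjacent. So in some block all entries are at most $1/2$. By concavity of $\ln(1+y)$, this block contributes at least $(3/2)^2$ to the product, and every other block contributes at least 2. Thus $f\ge G$ when $\lambda=1$. Since $f(0)=G$, concavity of $\ln f$ gives $f\ge G$ everywhere. □

## 5. Numerical Illustration

Table 1 evaluates formula (5) for $a=1$ at three of the accuracies used in [8]. The entries are worst-case exponents; we report no computational experiments.

**Table 1.** The critical exponent for $a=1$.

| $G$ | $\varepsilon$ | Maximizing $m$ | $\mu$ | $K$ |
|---|---|---|---|---|
| 2 | 0.20 | 1 | −0.17 | 0 |
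| 2 | 0.05 | 2 | 1.16 | 2 |
| 2 | 0.01 | 12 | 5.98 | 6 |
| 4 | 0.20 | 2 | 1.19 | 2 |
| 4 | 0.05 | 9 | 4.80 | 5 |
| 4 | 0.01 | 48 | 24.03 | 25 |

In the first row $T=\{0\}$. One linear program after the initialization therefore improves the guaranteed ratio from 2 to 1.2, whatever the number of factors.

## 6. Concluding Remarks

When the exponents are bounded away from zero, a bounded initial gap makes GLMP approximable to any fixed accuracy in polynomial time, for any number of factors. For rational parameters with $K\ge1$, the number of convex subproblems needed is $\Theta(p^K)$. In the worst case, side constraints, adaptivity, and randomization save at most a constant factor over a list of weighted sums fixed after the initialization.

Two questions remain open. For explicit instances, Algorithm 1 takes time $p^KN^{O(1)}$, while Theorem 5 gives evidence only against exponents below $K$, so the cost of one linear program separates the two. When $\ln G$ is proportional to $\sqrt p$, Theorems 2 and 4 give $\ln Q(p)=\Theta(p)$ for fixed $a$ and $\varepsilon$, but they do not determine the constant.
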